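# Optimal Multi-Source Topology Discovery in Bounded-Degree Networks by Reusing Depth-First Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**—When routers have at most $\ell+1$ links, unicast tomography needs order $\ell N\log_\ell N$ pairwise probes in the worst case to recover the logical routing tree from one source to $N$ end hosts. We show that several sources need not each pay this price. Suppose that the routes of each of $M\le N$ sources form a tree, and that these trees have at most $B$ links on average. Suppose also that the observed similarities satisfy a margin condition with a known margin; for binary trees, monotonicity is enough. For $2\le\ell\le N$, we give a randomized polynomial-time algorithm that recovers all $M$ logical trees exactly with

$$O\Big(\ell M\log N\cdot\min\Big\{\frac{N}{\log \ell},\ \frac{B}{\log(\ell M)}\Big\}\Big)$$

expected probes. We prove a matching lower bound for $\ell\le N^{1/4}$ and $B\ge 6N$. When $B=O(N)$, the cost per source falls to $O(\ell N\log_{\ell M}N)$. If, in addition, the degree is constant and $M\ge N^{\varepsilon}$, this is $O(1/\varepsilon)$ probes per source–destination path, the linear rate of multicast tomography. The algorithm never identifies a router and never compares similarities measured from different sources.

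## I. Introduction

Network tomography infers routing topology from end-to-end measurements, without help from routers. With multicast probes, the cost of mapping the routes from one source is linear in the number $N$ of end hosts [1]. Multicast is seldom available, so practical methods measure the similarity of two hosts at a time. Their main cost is the number of pairs measured.

Eriksson, Dasarathy, Barford and Nowak [2] approached this problem through depth-first search (DFS) orderings of the hosts. They observed that a known ordering brings the cost down to linear, and they spend order $N\log N$ probes to find one. They closed by asking for techniques that extend from trees to graphs. For a single tree, the logarithm cannot be removed [3], [4].

A network is a graph, however, and it is mapped from many sources. Their routing trees may be very different, but all of them are made from the same links. We ask how much this is worth. The difficulty is that tomography gives routers no names. A source cannot recognize a router that another source has already found.

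We determine the answer up to a constant factor. Let every node have degree at most $\ell+1$, and let the routing trees of the $M\le N$ sources have at most $B$ physical links on average. Under the similarity conditions of Section III, the worst-case expected number of probes needed to recover all the logical trees is of order

$$Q=\ell M\log N\cdot\min\Big\{\frac{N}{\log \ell},\ \frac{B}{\log(\ell M)}\Big\}. \tag{1}$$

The upper bound holds for $2\le \ell\le N$ and is attained in polynomial time. It allows a network of any size and an unrelated routing policy at each source. The lower bound holds for $\ell\le N^{1/4}$ and $B\ge6N$, even with shortest-path routing and even if errors are allowed.

The simplest case is $B=O(N)$, which includes every network with $O(N)$ nodes. There the number of sources enters the base of the logarithm: each source costs $O(\ell N\log_{\ell M}N)$ probes on average. For example, all the routing trees of a constant-degree network with $O(N)$ nodes and $N$ sources can be recovered with $O(N^2)$ probes. To our knowledge, the best previous bound was $O(N^2\log N)$, obtained by treating each source separately.

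The argument has two parts. First, a short stretch of a DFS ordering traces a short walk in the network. There are few such walks, so a new ordering consists mostly of *phrases* that occurred in earlier orderings. Second, this repetition can be turned into saved probes. We know neither which phrases occur nor where they begin, and there are exponentially many ways to assemble them. We show that it is nevertheless enough to pay logarithmically once per phrase and a constant amount per host, for fixed degree.

The paper is organized as follows. Section II reviews related work, and Section III gives the model. Section IV recovers one tree with the help of a dictionary of phrases. Section V applies this to many sources, and Section VI states the lower bound. Section VII compares the bounds with prior methods, and Section VIII concludes. Three proofs are deferred to the appendix.

## II. Related Work

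The closest work is [2], from which we take the probing model, the two similarity conditions and the use of DFS orderings. Ni et al. [5] build a routing tree by inserting hosts one at a time. Insertion goes back to Pearl and Tarsi [6], and was adapted to monotone similarities on binary trees in [7]. The bound $O(\ell N\log_\ell N)$ for arbitrary trees is achieved by Brodal et al. [8] and by Hein's algorithm [9], as analyzed in [10]. Lower bounds of the same order are due to King, Zhang and Zhou [3] and, for randomized algorithms, to Bastide and Groenland [4]. These results concern one tree, and they correspond to $M=1$ in (1).

Work on multiple sources has concentrated on merging trees into a graph [11], [12], [13]. We study the cost of obtaining the trees that such methods take as input. Krishnamurthy and Singh [14] reduce the number of probes when a single tree metric describes the whole network. Doubletree [15] removes redundancy between traceroute monitors, but it needs the router addresses that tomography lacks.

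We borrow several general ideas. Fredman [16] showed that a permutation from a known family can be sorted with a linear number of comparisons plus the logarithm of the size of the family. Applied directly, that method would enumerate exponentially many hypotheses. Our phrase count follows Ziv and Lempel [17]. Learning from earlier inputs in order to speed up later ones is the theme of [18] and [19]. The weight update in Algorithm 1 is the "specialists" update of Freund, Schapire, Singer and Warmuth [20], and the random insertion order is handled by backwards analysis [21]. Proposition 2 is a weighted form of the centroid search in [4], [6], [8]. Our contributions are the use of these tools to recover a tree from unknown phrases, and the tight bound (1).

## III. Routing Trees and DFS Orderings

The network is an unknown graph $G$ of maximum degree at most $\ell+1$. The $M$ sources and the set $X$ of $N$ end hosts are nodes of degree one. All other nodes are routers. A machine that both sends and receives can be represented by two nodes behind an extra router. Throughout, $2\le\ell\le N$ and $1\le M\le N$. Logarithms without a base are binary, and implied constants are absolute.

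We assume that the routes from source $t$ to $X$ form a tree $R_t$, the *physical tree*. Let $B$ be an upper bound on the average number of links in $R_1,\dots,R_M$, so that $B\ge N$. The *logical tree* $T_t$ is obtained by deleting the source and suppressing the nodes with one child. Each of its internal vertices has between $2$ and $\ell$ children. The task is to recover $T_1,\dots,T_M$.

Fix a source, with logical tree $T$. The *cluster* $C(v)$ of a vertex $v$ is the set of hosts below it. Let $p_{a,b}$ be the number of logical routers shared by the routes to hosts $a$ and $b$. A *probe* from this source returns a similarity $s_{a,b}=s_{b,a}$ for a chosen pair of distinct hosts. The following conditions are from [2].

**Condition 1 (Monotonic).** For distinct hosts $a,b,c$, if $p_{a,b}>p_{a,c}$, then $s_{a,b}>s_{a,c}$.

**Condition 2 ($\delta$-Margin).** For distinct hosts $a,b,c$, we have $p_{a,b}>p_{a,c}$ if and only if $s_{a,b}>s_{a,c}+\delta$.

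**Standing assumption.** For each source, either Condition 2 holds with a known $\delta>0$, or the logical tree is binary and Condition 1 holds. The algorithm is told which case applies.

Some restriction is needed with Condition 1, because a star satisfies that condition for any similarities. We assume no relation between the similarities of different sources.

Write $ab|c$ if some cluster contains $a$ and $b$ but not $c$. This is equivalent to $p_{a,b}>p_{a,c}$. A *test* decides whether $ab|c$ holds, and it costs at most three probes. Under Condition 2, we check whether $s_{a,b}>s_{a,c}+\delta$. Under Condition 1, we check whether $s_{a,b}>\max(s_{a,c},s_{b,c})$. The latter check is correct because, in a binary tree, exactly one of $ab|c$, $ac|b$ and $bc|a$ holds. Our algorithms use the similarities only through tests.

For a nonempty $Y\subseteq X$, let $T_Y$ be the logical tree induced on $Y$. Its clusters are the nonempty intersections of $Y$ with clusters of $T$, and it has at most $2|Y|-1$ vertices.

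**Definition 1.** A *DFS ordering* of a rooted tree is a list of its leaves in which the leaves below each vertex are contiguous.

A DFS ordering of $T_t$ is also a DFS ordering of $R_t$. The restriction to $Y$ of a DFS ordering of $T$ is a DFS ordering of $T_Y$.

**Proposition 1.** Given a DFS ordering of a rooted tree with $E$ edges, there is a walk from the root that crosses each edge twice and meets the leaves in that order. Hence the distances between consecutive leaves sum to at most $2E$.

*Proof:* The children of each vertex occupy disjoint intervals of the ordering. Run a depth-first search that visits them in the order of these intervals. ∎

We call this walk the *tour* of the ordering.

**Definition 2.** A *phrase* is a nonempty sequence of distinct hosts. A *dictionary* $\mathcal D$ is a set of phrases that includes all $N$ one-host phrases. The *parse number* $z(T,\mathcal D)$ is the least $z$ such that some DFS ordering of $T$ is a concatenation of $z$ phrases of $\mathcal D$.

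The parse number is always at most $N$.

## IV. Logical Topology Discovery Using a Dictionary

We insert the hosts one at a time. Suppose that $T_Y$ is known and $x\notin Y$. The hosts of $Y$ that share the longest path with $x$ form a cluster of $T_Y$. Call its vertex the *anchor* of $x$. A good prediction of the anchor makes the insertion cheap.

**Proposition 2.** Let $q$ be a positive function on the vertices of $T_Y$ with total mass at most $1$. Given $T_Y$, $q$ and $x$, one can find the anchor $u$ of $x$ and the tree $T_{Y\cup\{x\}}$ in polynomial time, using at most

$$\ell+2+2\ell\log_\ell\frac1{q(u)}$$

tests. The procedure does not need to know $\ell$.

*Proof:* See the appendix. ∎

Each phrase containing $x$ will predict that the anchor is close to the inserted hosts next to $x$ in that phrase. Let $\operatorname{dist}$ denote distance in $T_Y$. Let $\lambda\le\ell$ be the larger of $2$ and the maximum number of children in $T_Y$. For a phrase $w$ containing $x$, let $A_w$ consist of the nearest host of $Y$ before $x$ in $w$ and the nearest one after $x$, whichever exist. Define

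$$q_w(v)=\begin{cases}\dfrac1{2N}, & A_w=\emptyset,\\[2ex] \dfrac14\displaystyle\sum_{a\in A_w}(2\lambda)^{-\operatorname{dist}(a,v)}, & \text{otherwise.}\end{cases} \tag{2}$$

At most $\lambda^j$ vertices lie at distance $j$ from a leaf. Therefore $q_w$ has total mass at most $1$. Algorithm 1 averages these predictions and rewards the phrases that predict well.

---

**Algorithm 1** - Dictionary-Based Topology Discovery - PhraseTopology$(X,\mathcal D)$

**Given:** The hosts $X$, a dictionary $\mathcal D$, and probes from one source.

**Main Body:**

- Set $\alpha_w=1$ for every $w\in\mathcal D$.
- Choose a uniformly random order $x_1,\dots,x_N$ of the hosts. Set $Y=\{x_1\}$.
- For $i=2,\dots,N$:
  1. Let $W$ be the set of phrases containing $x_i$. Using (2), form $q=\sum_{w\in W}\alpha_wq_w\big/\sum_{w\in W}\alpha_w$.
  2. Use Proposition 2 with $q$ to find the anchor $u$ of $x_i$ and to insert $x_i$.
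  3. For each $w\in W$, replace $\alpha_w$ by $\alpha_w\,q_w(u)/q(u)$, rounded down to a power of two.
  4. Add $x_i$ to $Y$.

**Output:** The tree $T_Y$.

---

**Theorem 1.** Under the standing assumption, PhraseTopology always returns $T$, in time polynomial in $N$ and $|\mathcal D|$. Its expected number of probes is

$$O\big(\ell N+\ell\, z(T,\mathcal D)\log_\ell|\mathcal D|\big).$$

*Proof:* Every insertion is correct by Proposition 2. Each weight is a power of two whose exponent has polynomial magnitude, so all arithmetic takes polynomial time.

Fix a DFS ordering $\pi$ of $T$ that is a concatenation of $z=z(T,\mathcal D)$ phrases. Call these the *true* phrases. They partition $X$. For $i\ge2$, let $P_i$ be the value of $q(u)$ when $x_i$ is inserted. Let $P_i^*$ be the value of $q_w(u)$ for the true phrase $w$ containing $x_i$.

*The average predicts almost as well as the true phrases.* Before rounding, Step 3 preserves $\sum_{w\in W}\alpha_w$, by the definition of $q$. The total weight therefore never increases, and no weight ever exceeds $|\mathcal D|$. Each rounding loses at most a factor of two. So for every true phrase $w$,

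$$\prod_{i\ge2:\ x_i\in w}\frac{P_i^*}{2P_i}\le|\mathcal D|.$$

Taking logarithms and summing over the true phrases gives

$$\sum_{i\ge 2}\log\frac1{P_i}\le z\log|\mathcal D|+N+\sum_{i\ge2}\log\frac1{P_i^*}. \tag{3}$$

*The true phrases predict well.* Put $Y_i=\{x_1,\dots,x_i\}$. Let $e_i$ be the sum of the distances in $T_{Y_i}$ from $x_i$ to its one or two neighbors in the restriction of $\pi$ to $Y_i$.

If $x_i$ is the first host inserted from its true phrase, then $P_i^*=1/(2N)$. This happens at most $z$ times.

Otherwise, let $w$ be that phrase and take $a\in A_w$. Since $w$ is contiguous in $\pi$, the host $a$ is a neighbor of $x_i$ in the restricted ordering. In $T_{Y_i}$, the parent of $x_i$ is either the anchor $u$ or a new vertex directly above $u$. Deleting $x_i$, and contracting the new vertex into $u$ if there is one, gives $T_{Y_{i-1}}$. Thus the distance from $a$ to $u$ in $T_{Y_{i-1}}$ is at most $e_i$, and

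$$P_i^*\ge\tfrac14(2\ell)^{-e_i}.$$

Now condition on the set $Y_i$. The host $x_i$ is uniformly distributed in it. The tree $T_{Y_i}$ has fewer than $2i$ edges, so by Proposition 1 the distances between consecutive hosts sum to at most $4i$. Each such distance is counted for two hosts. Hence $\mathbb E\,e_i\le8$.

Substituting in (3), and using $|\mathcal D|\ge N$ and $\ell\ge 2$, we obtain

$$\mathbb E\sum_{i\ge2}\log\frac1{P_i}\le z\log(2N|\mathcal D|)+N\big(3+8\log(2\ell)\big)\le3z\log|\mathcal D|+19N\log\ell.$$

By Proposition 2, the expected number of tests is at most $40\ell N+6\ell z\log_\ell|\mathcal D|$. Each test costs at most three probes. ∎

Theorem 1 already applies to keeping a map up to date. A *subtree move* detaches a subtree and reattaches it at a vertex, on an edge or above the root.

**Corollary 1.** Suppose that $T$ arises from a known tree by an unknown number $j$ of subtree moves. Under the standing assumption, $T$ can be recovered with $O(\ell N+\ell j\log_\ell N)$ expected probes.

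*Proof:* Let $\mathcal D$ consist of the contiguous blocks of one DFS ordering of the known tree. A subtree move can be carried out on a DFS ordering by cutting out one interval and inserting it elsewhere, which makes at most three cuts. Hence $z(T,\mathcal D)\le3j+1$. Also $|\mathcal D|\le N^2$, so Theorem 1 gives the bound. ∎

## V. Multi-Source Topology Discovery

We now let the sources build the dictionary themselves. Number the hosts arbitrarily. The *canonical ordering* of a logical tree is the DFS ordering that visits the children of each vertex in order of their lowest-numbered hosts.

---

**Algorithm 2** - Multi-Source Topology Discovery - MultiSourceTopology$(X)$

**Given:** The hosts $X$, and probes from sources $1,\dots,M$.

**Main Body:**

- Let $\mathcal D$ consist of the one-host phrases.
- For $t=1,\dots,M$:
  1. Recover $T_t$ by running PhraseTopology$(X,\mathcal D)$ from source $t$.
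  2. Add every contiguous block of the canonical ordering of $T_t$ to $\mathcal D$.

**Output:** The trees $T_1,\dots,T_M$.

---

The algorithm is not given $G$, $\ell$ or $B$.

**Theorem 2.** Under the standing assumption, MultiSourceTopology always returns $T_1,\dots,T_M$, in time polynomial in $N$. Its expected number of probes is $O(Q)$, with $Q$ as in (1).

*Proof:* Let $\mathcal D_t$ be the dictionary used for source $t$, and put $z_t=z(T_t,\mathcal D_t)$. The dictionary depends only on $T_1,\dots,T_{t-1}$ and not on the random choices. Its size is at most $N+MN^2\le N^4$. Theorem 1 therefore gives correctness, the time bound, and an expected cost of

$$O\Big(\ell MN+\ell\log_\ell N\sum_tz_t\Big). \tag{4}$$

Clearly $\sum_tz_t\le MN$. We claim that also

$$\sum_tz_t\le\frac{50MB}{\log_\ell(\ell M)}. \tag{5}$$

If $M<\ell^4$, then $\log_\ell(\ell M)<5$, and (5) follows from $N\le B$. Otherwise, put $k=\lfloor\frac14\log_\ell M\rfloor\ge1$.

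Let $B_t$ be the number of links of $R_t$. Follow the tour of the canonical ordering of $T_t$ in the physical tree $R_t$. It has $2B_t$ steps. Cut the ordering into phrases as follows. Begin a phrase at the first host not yet used, and include every host met in the next $k$ steps. Consecutive phrases begin more than $k$ steps apart. So there are at most $2B_t/k+1$ phrases, each with at most $k+1$ hosts.

Every such phrase lists the hosts on a walk in $G$ that starts at a host and has at most $k$ steps. The number of these walks is at most

$$N\sum_{j=0}^k(\ell+1)^j\le2N(\ell+1)^k,$$

whatever the size of $G$.

Call a phrase cut from the ordering of $T_t$ *new* if it is not in $\mathcal D_t$. The phrases cut from one ordering are disjoint, and all of them are in the dictionary for every later source. So a given phrase is new at most once in the whole run. Splitting each new phrase into one-host phrases gives

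$$\sum_tz_t\le\frac{2MB}k+M+2N(k+1)(\ell+1)^k.$$

We have $k(k+1)\le4^k\le\ell^{2k}$ and $\ell+1\le\ell^2$. The last term is therefore at most $2N\ell^{4k}/k\le2MN/k$. Since $k\le N\le B$, the whole sum is at most $5MB/k$. Finally, $k\ge\frac18\log_\ell M\ge\frac1{10}\log_\ell(\ell M)$, which proves (5).

The two bounds on $\sum_t z_t$ show that the second term of (4) is $O(Q)$. The first term is also $O(Q)$, because $\ell\le N$, $\ell M\le N^2$ and $B\ge N$. ∎

**Corollary 2.** Under the standing assumption, if $M\ge N^{\varepsilon}$, then Algorithm 2 uses $O(\ell B/\varepsilon)$ expected probes per source on average. In particular, for constant $\ell$ and $B=O(N)$, it uses $O(1/\varepsilon)$ probes per source–destination path.

Far fewer sources are enough when every router serves a host. The dictionary can then be enlarged to include phrases that have never been seen, assembled from links that have.

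**Theorem 3.** Suppose that the standing assumption holds, that $\ell$ is known, and that every router is adjacent to an end host. Let $G$ have $m$ links. Then all $M$ logical trees can be recovered exactly, in polynomial time, with $O(\ell MN+\ell m\log_\ell N)$ expected probes.

*Proof:* See the appendix. ∎

Such a network has $m=O(\ell N)$. For constant degree, $\log N$ sources thus bring the average cost down to a constant per path.

## VI. A Matching Lower Bound

Theorem 2 cannot be improved in terms of $\ell$, $M$, $N$ and $B$. The obstruction is to give each source a private, randomly labelled tree. Under the degree bound, joining $M$ private trees to one host lengthens each route by about $\log_\ell M$ links. A budget of $B$ links per source therefore allows about $B/\log_\ell(\ell M)$ hosts to be treated in this way. Each of them costs order $\ell\log_\ell N$ probes per source.

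**Theorem 4.** Let $N$ be larger than an absolute constant, and let $2\le\ell\le N^{1/4}$, $1\le M\le N$ and $B\ge6N$. Consider a randomized algorithm that returns all $M$ logical trees with probability at least $2/3$ on every network with these parameters. On some such network, it makes $\Omega(Q)$ probes in expectation. This holds even if every route is the unique shortest path between its ends and $s_{a,b}$ is the exact number of links shared by the two routes.

*Proof:* See the appendix. ∎

These similarities satisfy Condition 1, and they satisfy Condition 2 with $\delta=1/2$. For $\ell=2$ the trees are binary. The lower bound therefore covers both cases of the standing assumption.

## VII. Comparison with Prior Methods

Table I gives the average number of probes per source when $B=O(N)$. The prior methods are run separately at each source.

**TABLE I.** Probes per source for $M$ sources and $B=O(N)$.

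| Method | Probes per source | Scope of the bound |
|---|---|---|
| Exhaustive probing | $N(N-1)/2$ | any tree |
| Sequential [5] | $\ell N\log_\ell N$ | balanced $\ell$-ary trees |
| MarginTopology [2] | $N\big((\frac{\ell+1}2-\frac1\ell)\log_\ell N+1\big)$ | balanced $\ell$-ary trees |
| Insertion [8], [9], [10] | $O(\ell N\log_\ell N)$ | at most $\ell$ children per vertex |
| Theorem 2 | $O(\ell N\log_{\ell M}N)$ | network degree at most $\ell+1$ |
| Theorem 4 | $\Omega(\ell N\log_{\ell M}N)$ | worst case, for $\ell\le N^{1/4}$ and $B\ge6N$ |

The comparison is asymptotic. We have not optimized the constants, and we report no experiments. As in [2], one pairwise similarity counts as one probe, however many packets are used to estimate it.

## VIII. Conclusions / Future Work

Finding a DFS ordering is expensive for one source, but in a bounded-degree network the cost can be shared. Reusing phrases of earlier orderings attains the optimal order (1) in polynomial time. For constant degree, routing trees with $O(N)$ links and polynomially many sources, it removes the logarithmic gap between unicast and multicast tomography.

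Three questions remain. The first is whether the savings survive when some similarities violate both conditions. The second is whether the bound of Theorem 3 can be reached in polynomial time for all networks with $O(N)$ nodes, including those in which many routers are far from every host. The third is whether the same reuse helps in merging the recovered trees into one graph, a step that we have not studied.

## IX. Appendix

### A. Proof of Proposition 2

Let $C$ be the smallest cluster of $T$ that contains $x$ and meets $Y$. The anchor $u$ is the vertex of $T_Y$ with cluster $C\cap Y$.

*Subtree tests.* Let $v$ be a non-root vertex of $T_Y$. Choose $y\in C(v)$, and choose $y'$ below the parent of $v$ but not below $v$. We claim that $u$ lies in the subtree of $v$ if and only if $xy|y'$.

Suppose that $C\cap Y\subseteq C(v)$, and let $C'$ be a cluster of $T$ with $C'\cap Y=C(v)$. The clusters $C$ and $C'$ intersect, so they are nested. The larger one contains $x$ and $y$ but not $y'$.

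Conversely, suppose that a cluster $C''$ of $T$ contains $x$ and $y$ but not $y'$. Then $C''\cap Y\subseteq C(v)$. By minimality $C\subseteq C''$, which proves the claim.

*Search.* Maintain a connected set $K$ of vertices that contains $u$, starting with all of $T_Y$. In each round, choose a weighted centroid $v\in K$, so that each component of $K-v$ has mass at most $q(K)/2$.

If $v$ is not the root, test whether $u$ is in the subtree of $v$. If it is not, replace $K$ by the component containing the parent of $v$. This uses one test and at least halves the mass.

Otherwise, test the children of $v$ that lie in $K$, in decreasing order of the masses of their components. If the $i$-th child succeeds, replace $K$ by its component. This uses at most $i+1$ tests in the round and divides the mass by at least $g=\max(2,i)$. If no child succeeds, then $u=v$ and the search ends.

For integers $2\le g\le\ell$, we have $g/\log g\le\frac43\,\ell/\log\ell$. Hence $i+1\le\frac32g\le2\ell\log_\ell g$. So any non-final round that divides the mass by $f$ uses at most $2\ell\log_\ell f$ tests. The mass starts at no more than $1$ and never falls below $q(u)$. The non-final rounds therefore use at most $2\ell\log_\ell(1/q(u))$ tests in total, and the final round uses at most $\ell+1$.

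*Attachment.* If exactly one child of $C$ in $T$ meets $Y$, then $x$ and $u$ become the children of a new vertex. If several do, then $x$ becomes a new child of $u$. When $u$ is a leaf, the first case holds. Otherwise, take $y$ and $y'$ below different children of $u$. The first case holds exactly when $yy'|x$, which takes one more test. ∎

### B. Proof of Theorem 3

For each router $r$, fix an adjacent host $\phi(r)$. For each host $x$, put $\phi(x)=x$. The map $\phi$ is used only in the analysis.

Hosts have degree one, so every router $r$ lies in every $R_t$ and has $\phi(r)$ as a child. There are at most $N$ routers, so $R_t$ has at most $2N$ links. A router is suppressed in $T_t$ only if $\phi(r)$ is its only child.

For an internal vertex $v$ of $T_t$, let $S(v)$ be the set of its leaf children. This set contains $\phi(v)$, and all its members are within distance $2$ of $v$ in $G$. If $v$ has a parent in $T_t$, that parent is adjacent to $v$ in $G$.

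*The algorithm.* Maintain an undirected graph $\Gamma$ on $X$, initially with just a loop at each host. After recovering $T_t$, consider each internal vertex $v$ and its parent $v'$. Join all pairs in $S(v)\cup S(v')$, or in $S(v)$ if $v$ is the root.

Put $k=\lceil\log_\ell N\rceil$. For each source, run Algorithm 1 with the dictionary of all phrases that are subsequences of $k$-vertex walks in the current $\Gamma$.

Neighbors in $\Gamma$ are within distance $5$ in $G$. So each host has at most $\ell^5$ neighbors, counting itself. The dictionary has size at most $N\ell^{5(k-1)}2^k\le2N^7$, and it can be listed in polynomial time.

*Links already used are represented in $\Gamma$.* Once $T_t$ has been processed, $\phi$ maps each link of $R_t$, other than the link of the source, to an edge or loop of $\Gamma$. There are three cases.

- The link joins a router $r$ to a host $x$. Then either $x=\phi(r)$, or both $x$ and $\phi(r)$ lie in $S(r)$.
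- The link joins a router $r$ to a suppressed child router $r'$. Then $\phi(r)$ and $\phi(r')$ both lie in $S(r)$.
- The link joins $r$ to an unsuppressed child router $r'$. Then $\phi(r)$ and $\phi(r')$ both lie in $S(r)\cup S(r')$.

*The parse number.* Take a tour of $R_t$ and omit the source. This is a sequence of at most $4N$ nodes. Let $m_t$ be the number of links of $R_t$ that lie in no earlier physical tree. Cut the sequence wherever it crosses one of these links, and cut the resulting stretches into blocks of at most $k$ nodes. There are at most $4N/k+2m_t+1$ blocks.

The image of each block under $\phi$ is a walk in the graph $\Gamma$ available for source $t$, and loops extend it to $k$ vertices. The hosts of the block form a subsequence of this walk. If there are any, they therefore form a phrase of the dictionary.

Since $\sum_tm_t\le m$ and $k\le N$, the parse numbers sum to at most $5MN/k+2m$. Theorem 1 now gives the stated bound. ∎

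### C. Proof of Theorem 4

*Parameters.* Put

$$h=\lceil\log_\ell M\rceil,\qquad N_0=\min\Big\{\frac N2,\frac B{2(h+1)}\Big\},\qquad D=\lfloor\log_\ell N_0\rfloor,\qquad r=\Big\lfloor \frac{N_0}{\ell^D}\Big\rfloor,\qquad N'=r\ell^D.$$

Then $1\le r\le\ell-1$ and $N_0/2<N'\le N_0$. For large $N$ we have $N_0\ge N^{3/4}$. Since $\ell\le N^{1/4}$, it follows that $\log_\ell N_0\ge3$, and so

$$D-1\ge\log_\ell N_0-2\ge\tfrac13\log_\ell N_0\ge\tfrac14\log_\ell N.$$

Also $h+1\le2\log_\ell(\ell M)$. Together these bounds give

$$M(\ell-1)(D-1)N'=\Omega(Q). \tag{6}$$

*The network.* A *funnel* is the union of the paths from $M$ leaves of a complete $\ell$-ary tree of depth $h$ to its root. Call these leaves its entries, numbered $1,\dots,M$, and call the root its exit.

Choose a set $X'$ of $N'$ hosts. Give each $x\in X'$ its own funnel, with the exit joined to $x$. Let the other hosts be the leaves of a fixed binary tree, whose root is joined to the exit of one further funnel.

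Join source $t$ to a router $\rho_t$. Join $\rho_t$ to entry $t$ of the further funnel, and to the roots of $r$ *private* complete $\ell$-ary trees of depth $D$. Independently for each $t$, choose a uniformly random bijection from the $N'$ leaves of these private trees to $X'$. Identify the leaf assigned to $x$ with entry $t$ of the funnel of $x$.

All degrees are at most $\ell+1$. Direct each link away from the sources and toward the hosts. The nodes then fall into levels, with all sources at level zero and every link going from one level to the next. There is exactly one directed path from each source to each host, and we take it as the route. Any other path takes a backward step and is longer.

Each physical tree has at most

$$2N+h+N'(h+1)\le3N+B/2\le B$$

links. The similarities of source $t$ depend only on its own bijection.

*The cost of two sibling subtrees.* Fix a source $t$ and a vertex $v$ of height at least $2$ in one of its private trees. Fix two children $c,c'$ of $v$. Each has the same number $n\ge2$ of leaves below it. Let $Z$ count the probes from source $t$ with one host below $c$ and the other below $c'$. We show that

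$$\mathbb E Z\ge n/12. \tag{7}$$

Number the leaves below $c$, and those below $c'$, from $1$ to $n$. Condition on the following:

- the random choices of the algorithm;
- the bijections of all other sources;
- the hosts assigned to the leaves of source $t$ that are below neither $c$ nor $c'$;
- for each $i$, the unordered pair of hosts assigned to the two leaves numbered $i$.

What remains is one independent fair bit for each of the $n$ pairs, which says which of its hosts is below $c$. Let $S$ be the set of the $2n$ paired hosts.

Call a probe *internal* if it is made from source $t$ and both its hosts are in $S$. The answers to all other probes are independent of the bits. A pair is *opened* when one of its hosts first occurs in an internal probe. Every answer so far is determined by the bits of the opened pairs. Given those bits and the answers, the unopened bits are still independent and fair.

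Let $F$ count the probes that open at least one pair. If such a probe involves both hosts of one pair, it is counted by $Z$. Otherwise, it is counted by $Z$ with conditional probability $1/2$. Hence $\mathbb EZ\ge\frac12\mathbb EF$.

Flipping one bit changes $T_t$. Indeed, since $n\ge2$, the old and new clusters of $c$ intersect without being nested. So an algorithm that stops with an unopened pair is correct with conditional probability at most $1/2$. The overall error probability is at most $1/3$, so all $n$ pairs are opened with probability at least $1/3$.

A probe opens at most two pairs. Thus $\mathbb EF\ge n/6$, which proves (7).

*Summation.* Different choices of $t$, $v$ and $\{c,c'\}$ count disjoint sets of probes. For a fixed source and a fixed height between $2$ and $D$, there are $N'/(\ell n)$ vertices $v$. Each has $\binom\ell2$ pairs of children. By (7), the expected total number of probes is at least

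$$M(D-1)\cdot\frac{N'}{\ell n}\binom\ell2\frac n{12}=\frac{M(\ell-1)(D-1)N'}{24}.$$

This is $\Omega(Q)$ by (6). The bound holds on average over the bijections, so it holds for at least one network. ∎
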